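# A Short Proof of Strong Convergence of a Hybrid Inertial Algorithm for Split Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song (2021) proved strong convergence of an inertial Tseng-type viscosity algorithm for a split equilibrium problem and a fixed point problem in real Hilbert spaces. In that theorem the bifunctions satisfy the usual monotonicity, convexity and continuity conditions, the mapping $S$ is demimetric with $I-S$ demiclosed at zero, a common solution exists, and the parameters obey four control conditions. We give a short proof under the same hypotheses. It shows that eventually each step either ends in a prescribed ball around the limit or reduces the distance to the limit by a fixed multiple of the viscosity parameter. The proof needs no preliminary bound on the iterates, no convergence lemma for real sequences, and no division into monotone and non-monotone cases.

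**Keywords:** strong convergence; split equilibrium problem; demimetric mapping; inertial algorithm; viscosity method

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$EP(F)=\{u\in C: F(u,v)\ge 0\ \text{ for all } v\in C\};$$
see [1,2]. Given bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, the split equilibrium problem (SEP) asks for a point of
$$SEP(F_1,F_2)=EP(F_1)\cap A^{-1}(EP(F_2)).$$

Kazmi and Rizvi [3] approximated solutions of the SEP that are also fixed points of a nonexpansive mapping. Jolaoso and Karahan [4] treated demicontractive mappings, using a line search. For demimetric mappings, Song [5] combined inertial extrapolation [6], Tseng's correction step [7] and Moudafi's viscosity method [8]. The resulting scheme is Algorithm 1 below, and its strong convergence to a specified solution $q$ is the main result of that paper [5, Theorem 2].

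The proof in [5] first bounds the iterates. It then derives recursions for $a_n=\|x_n-q\|^2$ and distinguishes whether or not $\{a_n\}$ is eventually decreasing. The two cases are settled by lemmas of Xu [9] and Maingé [10].

The usual way to shorten such a proof is a lemma of Saejung and Yotkaew [11]; see also He and Yang [12]. Suppose that $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and
$$a_{n+1}\le(1-t_n)a_n+t_nb_n. \tag{1}$$
The lemma gives $a_n\to0$ if $\limsup_j b_{n_j}\le0$ along every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. This moves the case distinction into the lemma. One must still prove boundedness, the recursion (1), and a second recursion that controls the residuals.

Aoyama and Kohsaka [13] proved an abstract viscosity theorem for sequences of quasi-nonexpansive mappings. A recent self-contained proof for a related scheme, by Sulaver [14, Theorem 4.3], again goes through boundedness, two recursions and two cases. For Halpern iterations in Euclidean space, Barros et al. [15, Lemma 3.1] use another scalar lemma, proved by treating the lower limit first and then the upward crossings of a level.

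In this paper we prove Song's theorem by showing directly that, for each $\varepsilon>0$, there is $c>0$ such that
$$\|x_{n+1}-q\|\le\max\{\varepsilon,\ \|x_n-q\|-c\alpha_n\} \tag{2}$$
for all large $n$. Here $\alpha_n$ is the viscosity parameter. Since $\sum\alpha_n=\infty$, convergence follows at once. At the indices where (2) fails, one chain of inequalities between distances yields boundedness, vanishing residuals and a contradiction. Apart from elementary Hilbert space theory and the contraction principle, we quote only the fact that the resolvents in the algorithm are well defined.

## 2. Preliminaries

In this section $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. We write $\rightharpoonup$ for weak convergence and $\mathrm{Fix}(S)$ for the fixed point set of $S$. The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,\,p-P_Cx\rangle\le0$ for all $p\in C$.

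**Definition 1** ([16]). Let $k<1$. A mapping $S:\mathcal H\to\mathcal H$ with $\mathrm{Fix}(S)\ne\emptyset$ is *$k$-demimetric* if
$$2\langle x-Sx,\,x-p\rangle\ge(1-k)\|x-Sx\|^2\qquad\text{for all }x\in\mathcal H,\ p\in \mathrm{Fix}(S). \tag{3}$$
We say that $I-S$ is *demiclosed at zero* if $v_n\rightharpoonup p$ and $v_n-Sv_n\to0$ imply $Sp=p$.

Expanding the square shows that (3) is equivalent to $\|Sx-p\|^2\le\|x-p\|^2+k\|x-Sx\|^2$, the form used in [5]. Any point $p$ that satisfies the inequality in (3) for all $x$ is a fixed point: take $x=p$. Thus $\mathrm{Fix}(S)$ is defined by continuous affine inequalities in $p$, and so it is closed and convex (cf. [17]).

We consider bifunctions $F:C\times C\to\mathbb R$ such that, for all $u,v,w\in C$:

- (A1) $F(u,u)=0$;
- (A2) $F(u,v)+F(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)u,v)\le F(u,v)$;
- (A4) $F(u,\cdot)$ is convex and lower semicontinuous.

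**Lemma 1** ([1,2]). *Let $F$ satisfy (A1)–(A4). For every $r>0$ and $x\in\mathcal H$ there is exactly one $w\in C$ such that*
$$F(w,v)+\frac1r\langle v-w,\,w-x\rangle\ge0\qquad\text{for all }v\in C. \tag{4}$$

This point is denoted by $T_r^Fx$. Putting $w=x$ in (4) shows that $\mathrm{Fix}(T_r^F)=EP(F)$.

**Lemma 2.** *Let $F$ satisfy (A1)–(A4), and write $T_r=T_r^F$ and $R_r=I-T_r$.*

*(i) For all $r,s>0$ and $x,x'\in\mathcal H$,*
$$\langle r^{-1}R_rx-s^{-1}R_sx',\ T_rx-T_sx'\rangle\ge0, \tag{5}$$
$$\langle R_rx-R_rx',\ x-x'\rangle\ge\|R_rx-R_rx'\|^2. \tag{6}$$

*(ii) If $\liminf r_n>0$, $v_n\rightharpoonup p$ and $R_{r_n}v_n\to0$, then $p\in EP(F)$.*

**Proof.** (i) Write (4) for $T_rx$ with $v=T_sx'$, and for $T_sx'$ with $v=T_rx$. Adding the two inequalities and using (A2) gives (5). For $s=r$, substituting $T_r=I-R_r$ gives (6).

(ii) We use Minty's device [18]. By (5),
$$\langle r_n^{-1}R_{r_n}v_n-R_1p,\ T_{r_n}v_n-T_1p\rangle\ge0 .$$
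The first entry tends strongly to $-R_1p$, and the second tends weakly to $p-T_1p=R_1p$. Hence $-\|R_1p\|^2\ge0$, so $p\in\mathrm{Fix}(T_1)=EP(F)$. $\square$

By (6), $R_r$ is nonexpansive. If $EP(F)\neq\emptyset$, then (6) also shows that $T_r$ satisfies (3) with $k=-1$, so $EP(F)$ is closed and convex.

## 3. Main Results

The hypotheses are those of [5]. Let $\mathcal H_1,\mathcal H_2,C,Q$ and $A$ be as in Section 1, and let $F_1,F_2$ satisfy (A1)–(A4). Let $S:\mathcal H_1\to\mathcal H_1$ be $k$-demimetric with $I-S$ demiclosed at zero. Let $f:\mathcal H_1\to\mathcal H_1$ be a contraction with constant $\alpha\in(0,1)$. Suppose that
$$\mathrm{Sol}:=SEP(F_1,F_2)\cap\mathrm{Fix}(S)\ne\emptyset,$$
and that the parameters of the algorithm below satisfy:

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1-k$;
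- (C3) $\mu_n\in[0,1]$ and $\mu_n\|x_n-x_{n-1}\|/\alpha_n\to0$;
- (C4) $r_n>0$ and $\liminf r_n>0$.

By Section 2, $\mathrm{Sol}$ is closed and convex. The contraction $P_{\mathrm{Sol}}f$ therefore has a unique fixed point $q$, and
$$\langle fq-q,\ p-q\rangle\le0\qquad\text{for all }p\in\mathrm{Sol}. \tag{7}$$
Put $B_n=A^*(I-T_{r_n}^{F_2})A$.

---

**Algorithm 1** (Song [5, Algorithm 3]).

**Initialization.** Choose $\zeta>0$, $l,\delta\in(0,1)$ and $x_0,x_1\in\mathcal H_1$. For $n=1,2,\dots$ perform the following steps.

**Step 1.** Put $u_n=x_n+\mu_n(x_n-x_{n-1})$.

**Step 2.** Put $v_n=u_n-\lambda_nB_nu_n$ and $y_n=T_{r_n}^{F_1}v_n$, where $\lambda_n$ is the largest number in $\{\zeta,\zeta l,\zeta l^2,\dots\}$ for which the resulting $y_n$ satisfies
$$\lambda_n\|B_ny_n-B_nu_n\|\le\delta\|u_n-y_n\|. \tag{8}$$

**Step 3.** Put $z_n=y_n-\lambda_n(B_ny_n-B_nu_n)$.

**Step 4.** Put $g_n=\alpha_nfx_n+(1-\alpha_n)z_n$ and $x_{n+1}=(1-\beta_n)g_n+\beta_nSg_n$.

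---

In [5] the iteration is stopped if $u_n=y_n$. We let it continue, which covers every infinite sequence generated there. Remark 1 deals with the stopping test.

Write $w_n=(I-T_{r_n}^{F_2})Ay_n$, so that $B_ny_n=A^*w_n$. Steps 2 and 3 give
$$u_n-z_n=(v_n-y_n)+\lambda_nA^*w_n,\qquad \|z_n-y_n\|\le\delta\|u_n-y_n\|. \tag{9}$$

One lemma about the algorithm is needed.

**Lemma 3.** *Under the hypotheses of this section, the line search terminates, $\inf_n\lambda_n>0$, and for every $n\ge1$,*
$$\|u_n-q\|^2-\|z_n-q\|^2\ge(1-\delta^2)\|u_n-y_n\|^2+2\lambda_n\|w_n\|^2, \tag{10}$$
$$\|g_n-q\|^2-\|x_{n+1}-q\|^2\ge\beta_n(1-k-\beta_n)\|g_n-Sg_n\|^2. \tag{11}$$

**Proof.** Fix an integer $j\ge0$ with $\zeta l^j\|A\|^2\le\delta$. Each $B_n$ is $\|A\|^2$-Lipschitz, so the trial value $\zeta l^j$ passes the test (8). Hence $\zeta l^j\le\lambda_n\le\zeta$ for all $n$.

Inequality (5) for $F_1$, with $r=s=r_n$, $x=v_n$ and $x'=q$, gives $\langle v_n-y_n,\,y_n-q\rangle\ge0$. Inequality (6) for $F_2$, with $x=Ay_n$ and $x'=Aq$, gives $\langle A^*w_n,\,y_n-q\rangle\ge\|w_n\|^2$. By (9), therefore,
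$$\begin{aligned}\|u_n-q\|^2-\|z_n-q\|^2&=\|u_n-y_n\|^2-\|z_n-y_n\|^2+2\langle u_n-z_n,\,y_n-q\rangle\\&\ge(1-\delta^2)\|u_n-y_n\|^2+2\lambda_n\|w_n\|^2 .\end{aligned}$$
Finally, the left side of (11) equals $2\beta_n\langle g_n-Sg_n,\,g_n-q\rangle-\beta_n^2\|g_n-Sg_n\|^2$, so (11) follows from (3). $\square$

**Theorem 1** (Song [5, Theorem 2]). *Under the hypotheses of this section, including (C1)–(C4), the sequence $\{x_n\}$ generated by Algorithm 1 converges in norm to the point $q=P_{\mathrm{Sol}}fq$.*

**Remark 1.** If $u_n=y_n$, then $z_n=u_n$. Thus (10) gives $w_n=0$, and (9) gives $v_n=y_n$. It follows that $u_n\in SEP(F_1,F_2)$, which is the assertion attached to the stopping test in [5]. Such a point need not be fixed by $S$; see Section 5.

**Proof of Theorem 1.** Fix $\varepsilon>0$ and put $c=(1-\alpha)\varepsilon/4$. It suffices to prove (2), namely
$$\|x_{n+1}-q\|\le\max\{\varepsilon,\ \|x_n-q\|-c\alpha_n\},$$
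for all $n$ from some index $m$ on. Indeed, induction then gives
$$\|x_{n+1}-q\|\le\max\Big\{\varepsilon,\ \|x_m-q\|-c\sum_{i=m}^n\alpha_i\Big\}\qquad(n\ge m),$$
and by (C1) the right side equals $\varepsilon$ for large $n$.

Suppose that (2) fails for all $n$ in an infinite set $N$. From now on $n$ ranges over $N$, and all bounds and limits are taken along $N$. By (C2) and (C3), after discarding finitely many indices we may assume that $\inf_{n\in N}\beta_n(1-k-\beta_n)>0$ and $\|u_n-x_n\|\le c\alpha_n$.

Put $\rho_n=\|g_n-q\|$. By (11) and the failure of (2), $\rho_n\ge\|x_{n+1}-q\|>\varepsilon$. Moreover,
$$\|z_n-q\|\ \le\ \|u_n-q\|\ \le\ \|x_n-q\|+c\alpha_n\ \le\ \|x_{n+1}-q\|+2c\alpha_n\ \le\ \rho_n+2c\alpha_n. \tag{12}$$
The four inequalities come, in order, from (10), the bound on $\|u_n-x_n\|$, the failure of (2), and (11).

Take the inner product of
$$g_n-q=\alpha_n(fq-q)+\alpha_n(fx_n-fq)+(1-\alpha_n)(z_n-q)$$
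with $g_n-q$. By (12), both $\|x_n-q\|$ and $\|z_n-q\|$ are at most $\rho_n+2c\alpha_n$, so
$$\rho_n^2\le\alpha_n\langle fq-q,\,g_n-q\rangle+\big(1-(1-\alpha)\alpha_n\big)(\rho_n+2c\alpha_n)\rho_n .$$
Cancel $\rho_n^2$, divide by $\alpha_n$, and use $2c\le(1-\alpha)\rho_n/2$. This gives
$$\langle fq-q,\,g_n-q\rangle\ \ge\ (1-\alpha)\rho_n^2-2c\rho_n\ \ge\ \frac{1-\alpha}{2}\,\rho_n^2. \tag{13}$$

By (13) and the Cauchy–Schwarz inequality, $\rho_n\le2\|fq-q\|/(1-\alpha)$. Hence all terms of (12) are bounded, and $g_n-z_n=\alpha_n(fx_n-z_n)\to0$. The two ends of (12) differ by at most $\|g_n-z_n\|+2c\alpha_n$, so each of its four gaps tends to zero. The first and last gaps are
$$\|u_n-q\|-\|z_n-q\|\qquad\text{and}\qquad\|g_n-q\|-\|x_{n+1}-q\|.$$
Since these distances are bounded, the left sides of (10) and (11) tend to zero. Thus, by Lemma 3,
$$u_n-y_n\to0,\qquad w_n\to0,\qquad g_n-Sg_n\to0 .$$
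By (9) and $\lambda_n\le\zeta$, also $z_n-y_n\to0$ and $v_n-y_n\to0$.

Pass to an infinite subset of $N$ along which $g_n\rightharpoonup p$ for some $p\in\mathcal H_1$. Then $y_n\rightharpoonup p$, $v_n\rightharpoonup p$ and $Ay_n\rightharpoonup Ap$. Demiclosedness gives $Sp=p$. Since
$$(I-T_{r_n}^{F_1})v_n=v_n-y_n\to0\qquad\text{and}\qquad(I-T_{r_n}^{F_2})Ay_n=w_n\to0,$$
Lemma 2(ii) and (C4) give $p\in EP(F_1)$ and $Ap\in EP(F_2)$. Hence $p\in\mathrm{Sol}$. But (13) and $\rho_n>\varepsilon$ yield
$$\langle fq-q,\,p-q\rangle\ge\frac{1-\alpha}{2}\,\varepsilon^2>0,$$
which contradicts (7). $\square$

**Remark 2.** The proof removes the following parts of the argument in [5]. The first three remain, explicitly or inside the quoted lemma, when that argument is shortened by means of [11].

- *The induction that bounds the iterates.* Boundedness is needed only where (2) fails. There it follows from (13), the same inequality that gives the contradiction.
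- *The recursions between $\|x_{n+1}-q\|^2$ and $\|x_n-q\|^2$.* The chain (12) does the work of both the viscosity recursion and the residual recursions. The inertial term costs one triangle inequality.
- *The lemmas on real sequences and their case distinction.* All that is left is the summation of (2).
- *The comparison of resolvents with different parameters [5, Lemma 8] and the demiclosedness principle for nonexpansive mappings.* One passage to the limit in (5) replaces both.

**Remark 3.** Several ingredients are borrowed. Lemma 2 is standard monotone operator theory. Estimate (10) is Tseng's [7], with the term in $w_n$ retained; the two residuals are handled separately in [5, Lemmas 12 and 13]. Estimate (11) is the usual one for relaxed demimetric mappings and also occurs in [5].

The idea of examining indices at which the distance fails to decrease comes from Maingé [10] and its refinements [11,12]. These works and [15, Lemma 3.1] are the closest to our argument. Alternatives like (2) are classical for subgradient methods with nonsummable steps [19]; see [20] for related reasoning over fixed point sets. An inequality like (13) underlies the convergence of Browder's implicit scheme [21] and of its viscosity version [22].

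What we add is the observation that the failure of (2) yields (12), and hence (13), for the explicit iteration before any bound on the iterates is known.

**Corollary 1.** *Let $C,Q,A,S,f$ be as above, and suppose that $\Omega=C\cap A^{-1}(Q)\cap\mathrm{Fix}(S)\ne\emptyset$. Run Algorithm 1 with $P_C$ and $P_Q$ in place of $T_{r_n}^{F_1}$ and $T_{r_n}^{F_2}$. If (C1)–(C3) hold, then $\{x_n\}$ converges in norm to the point $q=P_\Omega fq$.*

**Proof.** Apply Theorem 1 with $F_1=0$, $F_2=0$ and $r_n=1$. By (4), the resolvents are $P_C$ and $P_Q$. $\square$

## 4. Application to Split Minimization Problems

As in [5], Theorem 1 applies to convex minimization. Let $\psi_1$ and $\psi_2$ be convex and continuously differentiable on open convex sets containing $C$ and $Q$, respectively. Put $F_i(u,v)=\langle\nabla\psi_i(u),\,v-u\rangle$ for $i=1,2$.

**Theorem 2.** *Let $C,Q,A,S,f$ be as in Section 3, and suppose that*
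$$\Gamma=\operatorname{Argmin}_C\psi_1\ \cap\ A^{-1}(\operatorname{Argmin}_Q\psi_2)\ \cap\ \mathrm{Fix}(S)\ne\emptyset .$$
*If (C1)–(C4) hold, then the sequence generated by Algorithm 1 with these bifunctions converges in norm to the point $q=P_\Gamma fq$.*

**Proof.** Conditions (A1) and (A4) are immediate. Conditions (A2) and (A3) follow from the monotonicity and continuity of $\nabla\psi_i$. By the first-order optimality condition for convex functions, $EP(F_1)=\operatorname{Argmin}_C\psi_1$ and $EP(F_2)=\operatorname{Argmin}_Q\psi_2$. Hence $\mathrm{Sol}=\Gamma$, and Theorem 1 applies. $\square$

## 5. An Example

Numerical experiments with the algorithm are reported in [5]. The following exact computation shows why the iteration should continue when $u_n=y_n$.

**Example 1.** Take $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R$, $A=I$, $F_1=F_2=0$, $Sx=0$ and $fx=x/2$. Then $S$ is $0$-demimetric and $\mathrm{Sol}=\{0\}$. Choose $\alpha_n=1/(n+1)$, $\beta_n=1/2$, $\mu_n=0$, $r_n=1$ and $x_0=x_1=1$.

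Both resolvents are the identity, so $u_n=y_n=z_n=x_n$ for all $n$. The stopping test would return $u_1=1$, which solves the SEP but is not fixed by $S$. The continued iteration satisfies $x_{n+1}=\frac12(1-\frac{\alpha_n}{2})x_n$ and converges to $q=0$.

## 6. Conclusions

We have proved Song's strong convergence theorem under its original hypotheses, using the monotonicity inequality (5), the descent estimates (10) and (11), and one argument by contradiction. The inertial step enters only through the estimate $\|u_n-x_n\|=o(\alpha_n)$. With the other hypotheses unchanged, the same proof therefore covers any choice of $u_n$ satisfying that estimate.
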